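# The Impact of Model Size on the Stability of Autoregressive Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A next-step predictor is trained on observed sequences, but in generation it is fed its own outputs. For a linear head, this loop is stable when all eigenvalues of the head lie inside the unit disk. Least squares has long been known to violate this condition on some stable data, yet the model sizes at which it does so have not been determined. We determine them for a head of width $p$ trained on $n$ consecutive steps of a hidden Markov representation. If $p\le(1-\varepsilon)n$, the head is stable with exponentially high probability and with a dimension-free margin, even for nonlinear dynamics and representations. From the interpolation threshold $p=n$ up to a constant multiple of $n\log n$, it is unstable with high probability. For linear Gaussian models, stability returns at a second sharp threshold $p=\Lambda n\log n$, where $\Lambda$ is an explicit functional of the spectral density. Any fixed ridge penalty removes the unstable phase. In particular, $(1+o(1))p$ samples suffice for stability, with a leading constant that does not depend on the dynamics.

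## 1 Introduction

Fitting a linear map from one representation of a sequence to the next is a basic operation in sequence modeling. It appears as head tuning on a frozen network, as vector autoregression, and as dynamic mode decomposition. Forecasting and generation iterate the fitted map, so a single eigenvalue outside the unit circle makes long rollouts diverge.

Luo, Wang and Huang (2024) proposed to study such heads by modeling the frozen representation as the output of a hidden Markov model (HMM). The head becomes a multi-output least-squares estimator, which they follow as its width $p$ crosses the sample size $n$. Their subject is the one-step prediction risk. We take their model and their division into two regimes to a problem they do not consider: **for which $p$ and $n$ is the trained head stable?**

This is an old difficulty in system identification, where a substantial literature repairs unstable estimates (see Jongeneel, Sutter and Kuhn, 2023). The guarantees we know for the unmodified estimator are perturbative: they require the estimation error to be smaller than the stability margin of the true system. For $x_{t+1}=ax_t+\xi_{t+1}$ in $\mathbb R^p$, even rate-optimal error bounds certify stability only when $n\gtrsim p/(1-a)$. They give no information when $n$ is close to $p$ or below it.

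We prove that the following statements hold with high probability.

| Model size | Trained head | Data |
|---|---|---|
| $p\le(1-\varepsilon)n$ | stable | linear or nonlinear |
| $n\le p\le c\,n\log n$ | unstable | linear or nonlinear |
| $n\le p\le(1-\varepsilon)\Lambda n\log n$ | unstable | linear Gaussian |
| $p\ge(1+\varepsilon)\Lambda n\log n$ | stable | linear Gaussian |

In the first line, the conditioning of the system enters the sample size as an additive term and no longer multiplies $p$. The proof never compares the head with a population model. We show that an approximate unstable eigenvalue cannot stay in place while a bounded number of further samples arrive. Concentration and stationarity would force it to stay in place, so it cannot exist.

### Related Work

**Stability of learned dynamics.** Yule–Walker estimates are always stable (Whittle, 1963), while least-squares estimates need not be (Makhoul, 1975). Stability can be enforced by altering the data matrix (Maciejowski, 1995), by sufficiently strong regularization (Van Gestel et al., 2001), or by projection (Jongeneel et al., 2023). The error bounds mentioned above are due to Simchowitz et al. (2018) and Jedra and Proutiere (2020). The closest recent result is the sampling pseudospectrum of Wormell (2026). It locates fitted eigenvalues relative to the infinite-data spectrum, and its finite-sample counting theorem assumes independent samples. None of these works identifies a threshold for stability.

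**Double descent and random spectra.** The risk peak at $p=n$ is analyzed by Hastie et al. (2022). Bose and Hachem (2020) find the bulk spectrum of sample autocovariance matrices. Onatski and Uhlig (2012) show that fitted roots approach the unit circle when the lag order grows. Such bulk laws do not decide stability, which depends on every eigenvalue. For $p\ge n$ we use the companion form of dynamic mode decomposition (Rowley et al., 2009). The scale $n\log n$ comes from the classical maxima of random polynomials and periodograms (Halász, 1973; An, Chen and Hannan, 1983).

## 2 Formulations and Notation

**Data distribution.** Let $(\xi_t)_{t\in\mathbb Z}$ be independent standard Gaussian vectors of any finite dimension. The representations form a stationary sequence $x_t=h((\xi_{t-j})_{j\in\mathbb Z})\in\mathbb R^p$.

**Assumption 1.** The following hold for some $K\ge2$.

1. *Fading memory.* $\mathbb Ex_t=0$ and $|h(\xi)-h(\xi')|\le K\sum_je^{-|j|/K}|\xi_j-\xi_j'|$.
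2. *Fresh noise.* For each $t$, possibly on a larger probability space, $x_t=x_t^\circ+K^{-1}u_t$, where $u_t\sim N(0,I_p)$ is independent of $(x_t^\circ,(x_s)_{s<t})$.

Part 1 is a dependence condition in the style of Wu (2005). Part 2 gives, by successive conditioning,

$$
(v^\top x_1,\dots,v^\top x_m)\text{ has a density bounded by }K^m\quad\text{for all }m\text{ and all unit }v\in\mathbb R^p. \tag{1}
$$

The main example is the HMM

$$
z_t=A(z_{t-1})+\epsilon_t,\qquad x_t=W(z_t)-\mathbb EW(z_t)+\epsilon_t',
$$

with independent standard Gaussian noises. Here $W$ is any Lipschitz map, and $A$ is a strict contraction or a matrix whose powers decay geometrically. The constant $K$ depends on these Lipschitz and decay constants, but not on the dimensions. Linear $A$ and $W$ give the stationary version of the model of Luo et al. The fully observed system $x_{t+1}=Ax_t+\xi_{t+1}$ with $\|A^j\|\le Ke^{-j/K}$ also satisfies the assumption.

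**Model setting.** The head predicts the next representation, so that it can be iterated. Put $X=[x_0,\dots,x_{n-1}]$, $X_+=[x_1,\dots,x_n]$ and $q=\max(n,p)$. The minimum-norm least-squares head and the ridge head are

$$
\widehat B=\widehat B_0=X_+X^\dagger,\qquad \widehat B_\lambda=X_+X^\top(XX^\top+q\lambda I)^{-1}.
$$

**Notation.** We write $\gamma=p/n$. The symbols $|\cdot|$, $\|\cdot\|$ and $\rho(\cdot)$ denote the Euclidean norm, the operator norm and the spectral radius. Time intervals consist of integers, and $\int$ is the average over $\theta\in[-\pi,\pi]$. A matrix $B$ is *$C$-stable* if $\|B^k\|\le Ce^{-k/C}$ for every $k\ge0$.

**Remark.** $C$-stability bounds transient growth as well as the spectral radius. We do not assume that a linear head describes the data correctly.

## 3 Analysis

We first reduce stability to the behavior of one scalar function. We then treat $p<n$ and $p\ge n$ in turn.

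### 3.1 Foundational Preparation

Let $y_t=x_t/\sqrt q$. For a finite set $I\subset\mathbb Z$, let $Y_I$ be the matrix with columns $y_t$, $t\in I$. For $\lambda\ge0$, complex $|w|\le1$ and $b=\max I$, define

$$
N_I(w)=\lambda I_p+\sum_{t\in I}y_ty_t^\top-w\sum_{t,t+1\in I}y_{t+1}y_t^\top,\qquad \varphi_I(w)=1-y_b^\top N_I(w)^{-1}y_b .
$$

The next lemma is a form of the classical argument for Yule–Walker stability. It shows that least squares differs from Yule–Walker by one boundary term.

**Lemma 1.** *For $v\in\mathbb C^p$,*

$$
\operatorname{Re}v^*N_I(w)v\ge\lambda|v|^2+\frac12\sum_{t,t+1\in I}|v^*(y_t-wy_{t+1})|^2. \tag{2}
$$

*If $S=\lambda I+\sum_{t=0}^{n-1}y_ty_t^\top$ is invertible, then*

$$
(I-w\widehat B_\lambda)S=N_{[0,n]}(w)-y_ny_n^\top. \tag{3}
$$

*Proof.* Set $g_t=v^*y_t$ for $t\in I$ and $g_t=0$ otherwise. The left side of (2) equals

$$
\lambda|v|^2+\tfrac12\sum_{t\in\mathbb Z}|g_t-wg_{t+1}|^2+\tfrac12(1-|w|^2)\sum_t|g_t|^2 .
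$$

Identity (3) is the normal equation. ∎

When $S$ and $N_{[0,n]}$ are invertible, the head therefore has an eigenvalue $1/w$ on or outside the unit circle exactly when $\varphi_{[0,n]}(w)=0$.

### 3.2 Underparametrized Asymptotics

The central step is deterministic. It was suggested by Coburn's lemma (1966) that a nonzero Toeplitz operator cannot have both a kernel and a cokernel.

**Lemma 2 (unstable roots do not persist).** *Let $|w|\le1$, $R\ge1$, $L=\lfloor4R^6\rfloor+1$ and $\eta_0=1/(14R^6L)$. Suppose that $\|Y_{[0,n+L]}\|\le R$ and that $\|N_{[0,b]}(w)^{-1}\|\le R$ for $n\le b\le n+L$. Then*

$$
\max_{1\le j\le L}|\varphi_{[0,n+j]}(w)|>\eta_0 .
$$

*Proof.* Write $N_b$ and $\varphi_b$ for the window $[0,b]$. Put $l_b=y_b^\top N_b^{-1}$ and $a_b=l_by_{b+1}$. We have

$$
N_{b+1}=N_b+y_{b+1}(y_{b+1}-wy_b)^\top,\qquad N_{b+1}-y_{b+1}y_{b+1}^\top=N_b-wy_{b+1}y_b^\top .
$$

Taking determinants in both identities gives

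$$
|1-wa_b|=|\varphi_{b+1}|\,\bigl|1+(y_{b+1}-wy_b)^\top N_b^{-1}y_{b+1}\bigr|\le3R^3|\varphi_{b+1}| .
$$

The first identity also gives $l_bN_{b+1}=(1-wa_b)y_b^\top+a_by_{b+1}^\top$. Hence

$$
|wl_b-l_{b+1}|=|1-wa_b|\,|wy_b^\top N_{b+1}^{-1}-l_{b+1}|\le6R^5|\varphi_{b+1}| .
$$

Suppose the conclusion fails. Since $|w|\le1$, induction gives $|l_{n+j}-w^jl_n|\le6R^5L\eta_0$ for $1\le j\le L$. As $l_{n+j}y_{n+j}=1-\varphi_{n+j}$, it follows that

$$
|l_ny_{n+j}|\ge|w^jl_ny_{n+j}|\ge1-7R^6L\eta_0=\tfrac12 .
$$

Thus $L/4\le|l_nY_{[0,n+L]}|^2\le R^6$, a contradiction. ∎

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, let $0<\varepsilon<1$, and put $C=K^{C_0/\varepsilon}$. If $p\le(1-\varepsilon)n$, then $\widehat B$ is $C$-stable with probability at least $1-Ce^{-n/C}$. Part 2 of the assumption may be replaced by (1).*

The proof is in Appendix A. For confidence $1-\delta$, it suffices that

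$$
n\ge\max\Bigl\{\frac p{1-\varepsilon},\ C\log\frac C\delta\Bigr\},
$$

and the second term does not involve $p$. For the system $A=(1-1/K)I$, the perturbative requirement is $n\gtrsim Kp$. Theorem 1 removes the factor $K$ even when $K$ grows as a small power of $p$.

### 3.3 Overparametrized Asymptotics

Instability above the interpolation threshold needs only Assumption 1. To locate the end of the unstable phase, we specialize to linear models. Let

$$
\Gamma(k)=\mathbb E\,x_{t+k}x_t^\top,\qquad F(\theta)=\sum_k\Gamma(k)e^{ik\theta}.
$$

**Assumption 2.** The map $h$ is linear, and $F(\theta)\succeq K^{-2}I$ for all $\theta$.

After enlarging $K$, this holds for both linear models in Section 2.

**Definition 1.** Put $f=\operatorname{tr}F/p$ and $\overline F=\int F/f$. Define

$$
\kappa(\theta)=\frac{\operatorname{tr}(F(\theta)\overline F)}{\operatorname{tr}F(\theta)},\qquad \Lambda=\max_\theta\kappa(\theta).
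$$

Since $\operatorname{tr}\overline F=p$, we have $\Lambda\ge\int\kappa=\operatorname{tr}(\overline F^2)/p\ge1$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) There is $C=C(K)$ such that, whenever $n\le p\le n\log n/C$, the eigenvalues $\mu_i$ of $\widehat B$ satisfy*

$$
\sum_i\log^+|\mu_i|\ge e^{-C\gamma}
$$

*with probability at least $1-Cn^{-1/8}$. On this event $\rho(\widehat B)>1$.*

*(b) Let Assumption 2 hold as well, and fix $K$ and $\varepsilon\in(0,1)$. Along any sequence of such models with $n\to\infty$,*

$$
\begin{aligned}
\mathbb P(\rho(\widehat B)>1)&\to1&&\text{if }\ n\le p\le(1-\varepsilon)\Lambda n\log n,\\
\mathbb P(\rho(\widehat B)<1)&\to1&&\text{if }\ p\ge(1+\varepsilon)\Lambda n\log n .
\end{aligned}
$$

The proof is in Appendix C. Part (a) shows that the ratio $p/n=1$ in Theorem 1 is sharp for every model satisfying Assumption 1. Regularization removes the unstable phase.

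**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let part 1 of Assumption 1 hold, let $0<\lambda\le1$, and put $C=(K/\lambda)^{C_0}$. For all $n$ and $p$, the head $\widehat B_\lambda$ is $C$-stable with probability at least $1-Ce^{-n/C}$.*

The proof is in Appendix B.

**Remark.** Risk calculations usually reach the minimum-norm head by letting $\lambda\to0$ after $n\to\infty$. Theorems 2 and 3 show that these limits do not commute for stability when $\gamma\ge1$ is fixed. A penalty as small as $n^{-c}$, for a small absolute $c>0$, already restores stability.

## 4 Examples

The following consequences are analytic. We report no simulations.

**Separable covariance.** Suppose $F(\theta)$ is a scalar function times a fixed matrix $\Sigma$. Then $\Lambda=p\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2$. Stability returns when the effective rank $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$ passes $n\log n$, whatever the temporal correlation.

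**Two time scales.** Let $x_{t+1}=Ax_t+\xi_{t+1}$ with $A=\operatorname{diag}(aI_{p/2},0)$ and $0<a<1$. Then $F/f$ has diagonal blocks $(1\pm s)I$, where $s=2/(2+a^2-2a\cos\theta)-1$. Thus $\kappa=1+s\int s$, and

$$
\Lambda=1+\Bigl(1-\frac2{\sqrt{4+a^4}}\Bigr)\Bigl(1-\frac2{2+2a+a^2}\Bigr).
$$

The second threshold therefore depends on the dynamics, while the first does not.

**Longer contexts.** Under Assumptions 1 and 2, fit an autoregression of fixed order $k$. Its companion matrix is the head of the stacked process $(x_t,\dots,x_{t-k+1})$, which has fading memory with constant $3kK$.

By the Fejér–Riesz theorem, a unit projection of this process has spectral density at least $K^{-2}|P(e^{i\theta})|^2$, where $\deg P<k$ and $\int|P|^2=1$. Such a polynomial has Mahler measure at least $2^{-k}$. The Kolmogorov–Szegő formula bounds the projection's innovation variance below by $K^{-2}4^{-k}$, which gives (1) with constant $2^kK$. Theorem 1 then gives stability with high probability for $kp\le(1-\varepsilon)n$.

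## 5 Conclusion

As its width grows, a least-squares next-step head loses stability at $p=n$. For linear Gaussian data it regains stability at $p=\Lambda n\log n$.

The results have limits. For nonlinear data we do not determine where the unstable phase ends, and we do not find the width of the transition just below $p=n$. The instability may be slow, since Theorem 2(a) guarantees only $\rho(\widehat B)\ge1+e^{-C\gamma}/n$. We also need centered stationary data and a moderate $K$. This excludes unit roots and systems whose transient growth is exponential in the dimension.

## References

- An, Chen and Hannan (1983). The maximum of the periodogram. *J. Multivariate Anal.* 13.
- Bose and Hachem (2020). Smallest singular value and limit eigenvalue distribution of a class of non-Hermitian random matrices with statistical application. *J. Multivariate Anal.* 178.
- Coburn (1966). Weyl's theorem for nonnormal operators. *Michigan Math. J.* 13.
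- Halász (1973). On a result of Salem and Zygmund concerning random polynomials. *Studia Sci. Math. Hungar.* 8.
- Hastie, Montanari, Rosset and Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.
- Jedra and Proutiere (2020). Finite-time identification of stable linear systems: optimality of the least-squares estimator. *IEEE CDC*.
- Jongeneel, Sutter and Kuhn (2023). Efficient learning of a linear dynamical system with stability guarantees. *IEEE Trans. Automat. Control* 68. arXiv:2102.03664.
- Litvak, Pajor, Rudelson and Tomczak-Jaegermann (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195.
- Louart, Liao and Couillet (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.* 28.
- Luo, Wang and Huang (2024). Investigating the impact of model complexity in large language models. arXiv:2410.00699.
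- Maciejowski (1995). Guaranteed stability with subspace methods. *Systems Control Lett.* 26.
- Makhoul (1975). Linear prediction: a tutorial review. *Proc. IEEE* 63.
- Onatski and Uhlig (2012). Unit roots in white noise. *Econometric Theory* 28.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rowley, Mezić, Bagheri, Schlatter and Henningson (2009). Spectral analysis of nonlinear flows. *J. Fluid Mech.* 641.
- Simchowitz, Mania, Tu, Jordan and Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- Van Gestel, Suykens, Van Dooren and De Moor (2001). Identification of stable models in subspace identification by using regularization. *IEEE Trans. Automat. Control* 46.
- Whittle (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50.
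- Wormell (2026). Sampling pseudospectrum for data-driven matrices. arXiv:2605.15234.
- Wu (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci.* 102.

# Appendix

We use the following standard facts about a real Lipschitz function $H$ of a standard Gaussian vector.

- *Concentration:* $\mathbb P(|H-\mathbb EH|>t)\le2\exp(-t^2/(2\operatorname{Lip}(H)^2))$.
- *Poincaré inequality:* $\operatorname{Var}H\le\operatorname{Lip}(H)^2$.
- *Moment inequality* (Pisier, 1986): $\|H-\mathbb EH\|_{L^s}\le C\sqrt s\,\|\nabla H\|_{L^s}$ for $s\ge2$, with $C$ absolute.

The first two extend to our functions of infinitely many $\xi_t$ by truncation.

## A Proof of Theorem 1

Here $\lambda=0$. The letter $C$ denotes a quantity bounded by an absolute power of $\Theta=K^{1/\varepsilon}$, and it may change from line to line. Note that $K\le\Theta$ and $1/\varepsilon\le\Theta$. We may assume $n\ge C$, since otherwise the claim is vacuous after enlarging $C_0$.

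### A.1 Bounds on the data matrices

By Young's inequality, the map $(\xi_t)\mapsto(x_t)$ is $3K^2$-Lipschitz for the $\ell^2$ norms. Hence each bilinear form $a^\top[x_{-n},\dots,x_{2n}]b$ in unit vectors is centered and sub-Gaussian with parameter $3K^2$. A union bound over $1/4$-nets gives

$$
\mathbb P(\|Y_{[-n,2n]}\|>R_0)\le e^{-n}, \tag{4}
$$

where $R_0$ is an absolute multiple of $K^2$. This holds for all $p$, by the normalization with $q$.

Let $m=\lceil(1-\varepsilon/4)n\rceil$ and $I_0=[n-m,n]$. For $R\ge R_0$, let $\mathcal G$ be the event that $\|Y_{[-n,2n]}\|\le R$ and

$$
\|N_I(w)^{-1}\|\le R\quad\text{for all }|w|\le1\text{ and all sets }I\text{ with }I_0\subset I\subset[-n,2n].
$$

**Lemma 3.** *There is $R\le C$ for which $\mathbb P(\mathcal G^c)\le Ce^{-n}$.*

*Proof.* Fix $w$, and put $M=m+1$ and $\tau=\varepsilon/20$. Define $D_w:\mathbb C^M\to\mathbb C^{M-1}$ by $(D_wg)_t=g_t-wg_{t+1}$. This is a circulant matrix with one row deleted. The circulant has singular values $|1-we^{2\pi ik/M}|$.

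For $0\le r\le1$ and $|\psi|\le\pi$, we have $|1-re^{i\psi}|\ge|1-e^{i\psi}|/2\ge|\psi|/\pi$. By interlacing, $D_w^*D_w$ has at most $\tau M+2$ eigenvalues below $\tau^2$. Let $P$ project onto the orthogonal complement of the corresponding eigenvectors and their complex conjugates. Then $P$ is real, and

$$
|D_wg|\ge\tau|Pg|,\qquad d:=\operatorname{rank}P\ge(1-2\tau)M-4\ge p+\varepsilon n/2 .
$$

We now use the usual small-ball and net argument (Litvak et al., 2005). For $\delta\le R_0$, enclosure in an ellipsoid shows that

$$
\operatorname{vol}\{u\in\mathbb R^M:|Pu|\le2\delta\sqrt n,\ |u|\le R_0\sqrt n\}\le(14R_0)^M(\delta/R_0)^d .
$$

Apply (1) to each point of a $\delta/R_0$-net of the real unit sphere, of size at most $(3R_0/\delta)^p$. This gives

$$
\mathbb P\Bigl(\min_{|v|=1}|PY_{I_0}^\top v|\le\delta,\ \|Y_{I_0}\|\le R_0\Bigr)\le(42KR_0)^{2n}(\delta/R_0)^{\varepsilon n/2}.
$$

The right side is at most $e^{-n}$ for $\delta=R_0(100KR_0)^{-4/\varepsilon}$. Since $P$ is real, the lower bound on $|PY_{I_0}^\top v|$ extends to complex $v$.

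Finally, take a union bound over a net of values of $w$ with mesh $\tau\delta/(2R_0)$. With probability at least $1-Ce^{-n}$, we get $|D_wY_{I_0}^\top\bar v|\ge\tau\delta|v|/2$ for all $v$ and all $|w|\le1$. By (2), $\operatorname{Re}v^*N_Iv\ge\tau^2\delta^2|v|^2/8$ whenever $I\supset I_0$. ∎

Fix this $R$, take $L$ and $\eta_0$ from Lemma 2, and put $\eta=\eta_0/10$.

### A.2 Forgetting the start of the window

**Lemma 4.** *Fix $|w|\le1$. With probability at least $1/2$, the event $\mathcal G$ holds and $|\varphi_{[-j,n]}-\varphi_{[0,n]}|\le\eta$ for all $0\le j\le L$.*

*Proof.* Take $k$ disjoint blocks $[a,b]$ with $b=a+2\ell$ inside $[0,k(2\ell+1)]$. The positive integers $k,\ell\le C$ are chosen below. For $n\ge C$, all blocks lie to the left of $I_0$.

For one block, compare the index sets

$$
I=[-j,n],\qquad I'=[-j,a]\cup[b,n],\qquad I''=[b,n].
$$

We have $N_I-N_{I'}=Y_{[a,b]}EY_{[a,b]}^\top$ and $N_{I'}-N_{I''}=Y_{[-j,a]}E'Y_{[-j,a]}^\top$, with $\|E\|,\|E'\|\le2$. Put $r=N_{[b,n]}^{-1}y_n$. On $\mathcal G$, two applications of the resolvent identity give

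$$
|\varphi_{[-j,n]}-\varphi_{[b,n]}|\le2R^3|Y_{[a,b]}^\top N_{[-j,n]}^{-1}y_n|+2R^3|Y_{[-L,a]}^\top r|. \tag{5}
$$

*First term.* The squares of $|Y_{[a,b]}^\top N_{[-j,n]}^{-1}y_n|$ sum to at most $R^6$ over the blocks. Choose $k$ so that $2R^6\sqrt{2/k}\le\eta/4$. For each $j$, some block then makes the first term at most $\eta/4$ for both $j$ and $0$.

*Second term.* Fix a block. Construct $y'$ by resampling all $\xi_t$ with $t>a+\ell$. Construct $y''$ by independently resampling all $\xi_t$ with $t\le a+\ell$. The processes $y'$ and $y''$ are independent, and each has the law of $y$.

Apply the Poincaré inequality to each of the $p\le q$ coordinates, conditionally on the retained noise. This gives $\mathbb E|y_t-y_t'|^2\le Ce^{-2|t-a-\ell|/K}$ for $t\le a$, and the same bound for $y_t-y_t''$ when $t\ge b$. Thus

$$
\mathbb E\|Y_{[-L,a]}-Y'_{[-L,a]}\|_F^2+\mathbb E\|Y_{[b,n]}-Y''_{[b,n]}\|_F^2\le Ce^{-2\ell/K}.
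$$

Define $r''$ and $\mathcal G''$ from $y''$. On $\mathcal G\cap\mathcal G''$, the resolvent identity gives $|r-r''|\le C\|Y_{[b,n]}-Y''_{[b,n]}\|_F$. Independence and the bound $\mathbb E\,y_s'y_s'^\top\preceq9K^4I/q$ give $\mathbb E[|y_s'^\top r''|^2\mathbf 1_{\mathcal G''}]\le C/n$. Therefore

$$
\mathbb E\bigl[|Y_{[-L,a]}^\top r|\,\mathbf 1_{\mathcal G\cap\mathcal G''}\bigr]\le Ce^{-\ell/K}+C\sqrt{(L+k\ell)/n}.
$$

The constant here does not depend on $k$ or $\ell$. Choose $\ell$, and then the lower bound on $n$, as sufficiently large powers of $\Theta$. By Markov's inequality and a union bound, with probability at least $1/2$ the event $\mathcal G$ holds and the second term of (5) is at most $\eta/4$ for every block.

For each $j$, apply (5) to $j$ and to $0$ with their common block. ∎

### A.3 Completion of the proof

Fix $w$ and let $I=[-j,n]$ with $0\le j\le L$. On the set of matrices satisfying $\|Y_I\|\le R$ and $\|N_I^{-1}\|\le R$, the resolvent identity shows that $\varphi_I$ is $C$-Lipschitz in the Frobenius norm. Extend its real and imaginary parts to Lipschitz functions on all matrices. Such concentration arguments for resolvents are familiar from Louart et al. (2018).

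The extension is $C/\sqrt n$-Lipschitz in the noise. Let $c_j$ be its mean. Then $\varphi_{[-j,n]}$ is defined and lies within $\eta$ of $c_j$, except with probability $Ce^{-n/C}$. By stationarity, the same is true of $\varphi_{[0,n+j]}$.

For $n\ge C$, these events intersect the event of Lemma 4. Hence the deterministic numbers $c_j$ satisfy $|c_j-c_0|\le3\eta$. With probability at least $1-Ce^{-n/C}$, it follows that $\mathcal G$ holds and

$$
\max_{j\le L}|\varphi_{[0,n+j]}(w)-\varphi_{[0,n]}(w)|\le5\eta=\eta_0/2 .
$$

Lemma 2 then forces $|\varphi_{[0,n]}(w)|\ge\eta_0/2$.

On $\mathcal G$, this function is $R^6$-Lipschitz in $w$. A net of at most $C$ points gives $\inf_{|w|\le1}|\varphi_{[0,n]}(w)|\ge\eta_0/4$, with a probability bound of the same form. The Sherman–Morrison formula now yields

$$
\|(N_{[0,n]}(w)-y_ny_n^\top)^{-1}\|\le R+4R^4/\eta_0 .
$$

Taking $w=0$ shows that $S$ is invertible. By (3), $\|(I-w\widehat B)^{-1}\|\le C$ on the closed unit disk.

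Cauchy's estimate gives $\|\widehat B\|\le C$. A Neumann series extends the resolvent bound, with $2C$ in place of $C$, to $|w|\le1+1/(2C^2)$. Cauchy's estimate on this larger circle gives $\|\widehat B^k\|\le2C(1+1/(2C^2))^{-k}$. ∎

## B Proof of Theorem 3

Take $\Theta=K/\lambda$, $I_0=\{n\}$ and $R=\max(R_0,1/\lambda)$. By (2), $\|N_I(w)^{-1}\|\le1/\lambda$ always holds. Hence (4) gives $\mathbb P(\mathcal G^c)\le e^{-n}$, which replaces Lemma 3.

Sections A.2 and A.3 use only this bound, fading memory, Lemmas 1 and 2, and the inequalities $p\le q$ and $n\le q$. All of these hold here, so both sections apply with $\widehat B_\lambda$ in place of $\widehat B$. ∎

## C Proof of Theorem 2

Constants $C,c>0$ now depend only on $K$ and $\varepsilon$. Since $p\ge n$, fresh noise implies that $X$ has full column rank almost surely. Thus $X^\dagger X_+$ is a companion matrix. Writing $X^\dagger x_n=(a_0,\dots,a_{n-1})^\top$, we obtain

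$$
P(w):=\det(I-w\widehat B)=1-\sum_{j=1}^na_{n-j}w^j. \tag{6}
$$

### C.1 Part (a)

By Jensen's formula, $H:=\int\log|P(e^{i\theta})|=\sum_i\log^+|\mu_i|$.

Condition on $(X,x_n^\circ)$. By (4), we may assume $\|X\|\le R_0\sqrt p$. The coefficient vector in (6) is then Gaussian, with covariance

$$
K^{-2}(X^\top X)^{-1}\succeq\frac{\sigma^2}nI,\qquad \sigma^2=\frac1{K^2R_0^2\gamma}\le1 .
$$

After conditioning on the excess Gaussian part, it suffices to treat

$$
P(w)=\psi(w)+\frac\sigma{\sqrt n}\sum_{j=1}^ng_jw^j,
$$

where $\psi$ is a fixed polynomial with $\psi(0)=1$ and the $g_j$ are independent standard normals. Jensen's formula gives $\int\log|\psi|\ge0$. By the choice of $C$ in the theorem, we may assume that $\sigma^2\ge32/\log n$ and that $n$ is large.

*The mean.* Let $d(\theta)=|n^{-1}\sum_{j=1}^ne^{2ij\theta}|$, so that $\int d^2=1/n$. As a vector in $\mathbb R^2$, $P(e^{i\theta})$ has covariance eigenvalues $\sigma^2(1\pm d)/2$.

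Let $\omega$ be a circular complex Gaussian with $\mathbb E|\omega|^2=\sigma^2/2$, and define

$$
J(z)=\mathbb E\log|z+\omega|=\mathbb E\max(\log|z|,\log|\omega|).
$$

This function is subharmonic and $\sqrt2/\sigma$-Lipschitz. With $\alpha=\mathbb P(|\omega|\le1)$, it satisfies

$$
J(z)\ge\alpha\log|z|+J(1),\qquad J(1)\ge\tfrac12\log2\cdot\mathbb P(|\omega|^2\ge2)\ge\tfrac13e^{-4/\sigma^2}.
$$

If $d\le1/2$, the noise in $P(e^{i\theta})$ is an independent sum of $\omega$, another circular Gaussian, and a one-dimensional Gaussian of variance $\sigma^2d$. Use subharmonicity for the second summand and the Lipschitz bound for the third. This gives

$$
\mathbb E\log|P|\ge\alpha\log|\psi|+J(1)-\sqrt{2d}.
$$

For every $\theta$, we also have two cruder bounds.

- One real component of $P$ has density at most $1/\sigma$. Hence $\mathbb E\log|P|\ge-2/\sigma$.
- Projection onto the direction of $\psi$ gives $|P|\ge|\psi||1+sg|$, with $g$ standard normal and $s\ge0$. The law of $1+sg$ has density at most $1/2$ on $[-1/2,1/2]$. Hence $\mathbb E\log|P|\ge\log|\psi|-2$.

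Together they give $\mathbb E\log|P|\ge\alpha\log|\psi|-2/\sigma$. We use this on $\{d>1/2\}$, which has measure at most $4/n$. Integration yields

$$
\mathbb EH\ge(1-4/n)J(1)-\sqrt2\,n^{-1/4}-\frac8{n\sigma}\ge\tfrac14e^{-4/\sigma^2},
$$

where the last step uses $e^{-4/\sigma^2}\ge n^{-1/8}$.

*The fluctuations.* Put $H_\eta=\frac12\int\log(|P|^2+\eta^2)\ge H$. The density bound gives $\mathbb E(H_\eta-H)\le\pi\eta/\sigma$. By Parseval's identity, $H_\eta$ is $\sigma/(2\eta\sqrt n)$-Lipschitz in $(g_j)$.

Taking $\eta=\sigma n^{-1/4}$ gives $\mathbb E|H-\mathbb EH|\le7n^{-1/4}$. By Markov's inequality, $H\ge\frac18e^{-4/\sigma^2}$ with probability at least $1-56n^{-1/8}$. ∎

### C.2 Part (b): reduction to a Gaussian polynomial

By part (a), we may assume $\gamma\ge c\log n$. Write $\log f=\sum_k\ell_ke^{ik\theta}$, and define

$$
\Psi(w)=\exp\Bigl(-\ell_0-\sum_{k\ge1}\ell_kw^k\Bigr)=\sum_{j\ge0}\psi_jw^j .
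$$

The matrices $\Gamma(k)$ decay geometrically and $f\ge c$. Thus $F$ and $\log f$ have bounded $C^2$ norms, and $\Psi$ is bounded in the Sobolev algebra $W^{2,2}$ of the circle. In particular, $\sum_jj^4\psi_j^2\le C$. On the closed disk, $\Psi$ is $C$-Lipschitz and $c\le|\Psi|\le C$. On the circle, $|\Psi|^2=e^{-\ell_0}/f$. The function $\kappa$ is even and $C$-Lipschitz, with values in $[c,C]$.

We first recall the classical bound for $Q(w)=\sum_{j=0}^ng_jw^j$, where the $g_j$ are independent standard normals. For each fixed $\delta>0$,

$$
\mathbb P\Bigl(\max_{|w|=1}|Q|^2>(1+\delta)n\log n\Bigr)\to0. \tag{7}
$$

Indeed, by Bernstein's inequality for polynomials, it suffices to check $\lceil n\log n\rceil$ equally spaced points with $\delta/2$ in place of $\delta$. Where $|\sin\theta|\ge\log n/n$, the real covariance of $Q$ is at most $(1+o(1))nI/2$, so the tail probability is at most $n^{-1-\delta/4}$. Each of the remaining $O(\log^2n)$ points has tail probability at most $n^{-1/2}$.

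Let $Z=[Z_0,\dots,Z_n]$ with $Z_j=x_{n-j}$. Set

$$
G=Z^\top Z/p,\quad T=\mathbb EG,\quad \Delta=G-T,\quad r=G^{-1}e_0,\quad \beta=T^{-1}e_0 .
$$

Put $v=(1,w,\dots,w^n)^\top$ and $\Phi(w)=v^\top r$. The coefficients of the regression of $Z_0$ on the other columns are $-r_j/r_0$. Hence $\Phi=r_0P$ with $r_0>0$.

**Lemma 5.** *On a larger probability space there is a polynomial $Q$ as above such that, uniformly in $w=e^{i\theta}$,*

$$
\Phi(w)=\Psi(w)-|\Psi(w)|\sqrt{\kappa(\theta)/p}\;Q(w)+o_{\mathbb P}(1). \tag{8}
$$

*Proof.* We use three elementary facts.

- The covariance of the vectorized $Z$ lies between $K^{-2}I$ and $CI$, and so does $T$. Tail bounds for Gaussian quadratic forms and a net give $\mathbb P(\|\Delta\|>t)\le2\cdot9^{n+1}e^{-cp\min(t,t^2)}$. Thus $\|\Delta\|$ has $L^s$ norm at most $C\gamma^{-1/2}$ for $s\le n$.
- For centered jointly Gaussian $a,b\in\mathbb R^p$, Wick's formula gives $\operatorname{Var}(a^\top Mb)\le2p\|M\|^2\|\operatorname{Cov}a\|\|\operatorname{Cov}b\|$.
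- The maximum modulus on the circle of a polynomial of degree at most $n$ is at most twice its maximum over $8n$ equally spaced points.

*Step 1: deterministic terms.* The Fourier coefficients of $f\Psi$ at nonnegative indices are $1,0,0,\dots$, and $T$ is the Toeplitz matrix of $f$. Hence $|\beta-(\psi_0,\dots,\psi_n)^\top|\le Cn^{-2}$. It follows that $v^\top\beta=\Psi+o(1)$ uniformly.

For $w=e^{i\theta}$, let $D_t=\mathbb E[Z_t(Zv)^\top]=\sum_{s=0}^n\Gamma(s-t)w^s$. Then

$$
\sum_{t=0}^n\|D_t-w^tF(\theta)\|\le\sum_k|k|\|\Gamma(k)\|\le C,\qquad (Tv)_t=\operatorname{tr}D_t/p. \tag{9}
$$

On $\{\|\Delta\|\le1/(2K^2)\}$, we have $\|G^{-1}\|\le C$, $\|Z\|\le C\sqrt p$ and $|r-\beta|\le C\|\Delta\|$. On this event, (9) and the identity $T(r-\beta)=-\Delta r$ give

$$
f(\theta)(\Phi-v^\top\beta)=-v^\top\Delta\beta-v^\top\Delta(r-\beta)+O(\|\Delta\|). \tag{10}
$$

*Step 2: the remainder.* Let $\chi\in[0,1]$ be a $C$-Lipschitz function of $\|\Delta\|$ that equals $1$ below $1/(4K^2)$ and $0$ above $1/(2K^2)$. Then $\chi=1$ with probability tending to one. Put $V=\chi(r-\beta)$ and $\Omega(w)=v^\top\Delta V$.

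On the support of $\chi$, the derivatives of $\Delta$, $r$ and $\chi$ with respect to $Z$ have norm at most $C/\sqrt p$. Hence $|\nabla\Omega|\le C\gamma^{-1/2}\|\Delta\|$. The moment inequality gives

$$
\|\Omega-\mathbb E\Omega\|_{L^s}\le C\sqrt s/\gamma,\qquad 2\le s\le n. \tag{11}
$$

To bound the mean, write $\Omega=p^{-1}\sum_i(Zv)_i(ZV)_i-v^\top TV$. Gaussian integration by parts replaces the factor $(Zv)_i$ by the derivative $\partial_i$ in the direction $E_i=[D_0e_i,\dots,D_ne_i]$, extended complex-linearly. By (9), differentiating the explicit $Z$ in $ZV$ cancels $v^\top TV$. Also

$$
\partial_ir=-G^{-1}(E_i^\top Z+Z^\top E_i)r/p .
$$

With $\Pi=ZG^{-1}Z^\top/p$, we obtain

$$
\mathbb E\Omega=\mathbb E\Bigl[\frac1p\sum_i(Z(r-\beta))_i\,\partial_i\chi-\frac\chi p\operatorname{tr}\Bigl(\Pi\sum_tr_tD_t\Bigr)-\frac\chi{p^2}\sum_t(ZG^{-1}e_t)^\top D_t^\top Zr\Bigr].
$$

We bound the three terms in modulus.

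- Since $|\partial_i\chi|\le C\gamma^{-1/2}$, the first is at most $C\gamma^{-1/2}\|\Delta\|$.
- The matrix $\Pi$ is an orthogonal projection of rank $n+1$. By (9), the second is at most $C\chi(|\Phi|+1)/\gamma$.
- Each summand in the third is $O(p)$, so that term is at most $C/\gamma$.

By (10), $\chi|\Phi|\le C(1+|v^\top\Delta\beta|+|\Omega|)$. Wick's bound gives $\mathbb E|v^\top\Delta\beta|\le C\gamma^{-1/2}$. Together with (11), these estimates give $|\mathbb E\Omega|\le C(1+|\mathbb E\Omega|)/\gamma$. Thus $|\mathbb E\Omega|\le C/\gamma$ for large $n$.

Now apply (11) with $s=\log n$ at $8n$ points. We conclude that

$$
\mathbb E\max_{|w|=1}|\Omega|\le C\sqrt{\log n}/\gamma\to0 .
$$

*Step 3: decoupling the leading term.* Let $b=Z\beta$. In operator norm, its covariance is

$$
\Sigma=\int|v^\top\beta|^2F=e^{-\ell_0}\overline F+o(1),\qquad cI\preceq\Sigma\preceq CI .
$$

Put $M_t=\mathbb E[Z_tb^\top]\Sigma^{-1}$, and let $\tilde b$ be a copy of $b$ independent of $Z$. The matrix with columns $\widetilde Z_t=Z_t-M_t(b-\tilde b)$ has the law of $Z$ and is independent of $b$.

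By (9), $M(w)=\sum_tw^tM_t=(\sum_t\beta_tD_t)^\top\Sigma^{-1}$ has norm at most $C$. We have

$$
v^\top\Delta\beta=p^{-1/2}\sum_{t=0}^n\nu_tw^t+U(w),\qquad \nu_t=\widetilde Z_t^\top b/\sqrt p,
$$

where $U$ is the centered version of $p^{-1}b^\top M(w)(b-\tilde b)$. Wick's bound gives $\mathbb E|U(w)|^2\le C/p$. Hence $\mathbb E\max_{|w|=1}|U|^2\le Cn/p\to0$.

*Step 4: independent coefficients.* Given $b$, the $\nu_t$ form a segment of a stationary Gaussian sequence with spectral density $s_b(\theta)=b^\top F(\theta)b/p$. With probability tending to one, $c\le|b|^2/p\le C$. On this event $s_b\ge c$, and $s_b$ has $C^2$ norm at most $C$. Since $\operatorname{Var}s_b(\theta)\le C/p$, it follows that

$$
s_b=e^{-\ell_0}f\kappa+o_{\mathbb P}(1)\quad\text{uniformly in }\theta .
$$

On the same event, $\sqrt{s_b}=\sum_kc_ke^{ik\theta}$ with real coefficients satisfying $\sum_k|k||c_k|\le C$. Realize $\nu_t=\sum_kc_kg_{t-k}$, where $(g_t)$ is a standard Gaussian sequence independent of $b$. Shifting the summation range by $k$ changes at most $2|k|$ terms. Therefore

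$$
\mathbb E\Bigl[\max_{|w|=1}\Bigl|\sum_{t=0}^n\nu_tw^t-\sqrt{s_b(\theta)}\,Q(w)\Bigr|\ \Big|\ b\Bigr]\le C .
$$

By (7), $\max|Q|\le C\sqrt p$ with probability tending to one. Substitute Steps 2–4 into (10), and use $\sqrt{e^{-\ell_0}f\kappa}/f=|\Psi|\sqrt\kappa$. This proves (8). ∎

### C.3 Part (b): the two sides of the threshold

**Stability.** Suppose $p\ge(1+\varepsilon)\Lambda n\log n$. By (7) and (8), $|\Phi-\Psi|<|\Psi|$ on the whole circle with probability tending to one. Rouché's theorem shows that $\Phi$ has no zero in the closed disk. By (6), $\rho(\widehat B)<1$.

**Instability.** Suppose $cn\log n\le p\le(1-\varepsilon)\Lambda n\log n$. Choose an arc of length $c$ inside $[c,\pi-c]$ on which $\kappa\ge(1-\varepsilon/2)\Lambda$. Fix $a>1$ with $a^2(1-\varepsilon)<1-\varepsilon/2$.

Let $N=n+1$, and consider the points $w_k=e^{i\theta_k}$ with $\theta_k=2\pi k/N$ in this arc. The values $Q(w_k)$ are independent circular Gaussians of variance $N$. Define

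$$
t_k=\frac{|\Psi(w_k)|}{\Psi(w_k)}\sqrt{\frac{\kappa(\theta_k)}p},\qquad \mathcal A_k=\{|t_kQ(w_k)-a|\le1/\log n\}.
$$

The Gaussian density gives

$$
\mathbb P(\mathcal A_k)\ge\frac c{\log^2n}\exp\Bigl(-\frac{(a+1/\log n)^2p}{\kappa(\theta_k)N}\Bigr)\ge n^{-1+c}.
$$

Thus $\mu=\sum_k\mathbb P(\mathcal A_k)\to\infty$. By independence, $(1+o_{\mathbb P}(1))\mu$ of these events occur.

We show that one of them produces a zero inside the disk. The function $d_\infty(\zeta)=(1-e^{-\zeta})/\zeta$ decreases from $1$ to $0$ on $(0,\infty)$. Hence $1-ad_\infty$ has a zero $\zeta_0>0$. Fix a closed disk $\mathcal D\subset\{\operatorname{Re}\zeta>0\}$ centered at $\zeta_0$, with no zero of $1-ad_\infty$ on its boundary.

With $d_N(z)=N^{-1}\sum_{j=0}^nz^j$, Fourier inversion gives

$$
Q(w)=Q(w_k)d_N(w\bar w_k)+\overline{Q(w_k)}\,d_N(ww_k)+Q_k(w).
$$

Here $Q_k$ is independent of $Q(w_k)$, and $\mathbb E|Q_k(w)|^2\le N$ for $|w|\le1$.

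Set $w=w_ke^{-\zeta/N}$ with $\zeta\in\mathcal D$. Uniformly in $k$ and $\zeta$, we have $d_N(w\bar w_k)\to d_\infty(\zeta)$ and $d_N(ww_k)=O(1/n)$. The mean value inequality on a slightly larger disk gives $\mathbb E\max_{\mathcal D}|Q_k|^2\le CN$. Hence the event

$$
\mathcal A_k'=\Bigl\{\max_{\mathcal D}|Q_k|\le(Np)^{1/4}\Bigr\}
$$

fails with probability $O(\gamma^{-1/2})$, independently of $\mathcal A_k$. The expected number of $k$ for which $\mathcal A_k$ occurs without $\mathcal A_k'$ is $o(\mu)$. With probability tending to one, some $k$ therefore satisfies both. For that $k$,

$$
t_kQ(w_ke^{-\zeta/N})=ad_\infty(\zeta)+o(1)\quad\text{uniformly on }\mathcal D .
$$

It remains to carry (8) into the disk. The function $\Phi-\Psi+\Psi(w_k)t_kQ$ is analytic in the disk and continuous on its closure. By (7), (8) and the Lipschitz bound on $|\Psi|\sqrt\kappa$, its modulus on the circle is at most $o_{\mathbb P}(1)+C|w-w_k|$, simultaneously for all $k$.

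The Poisson average of $|w-w_k|^2$ at an interior point $z$ equals $2-2\operatorname{Re}(z\bar w_k)$. This is $O(1/n)$ for $z=w_ke^{-\zeta/N}$ with $\zeta\in\mathcal D$. Consequently,

$$
\frac{\Phi(w_ke^{-\zeta/N})}{\Psi(w_k)}=1-ad_\infty(\zeta)+o_{\mathbb P}(1)\quad\text{uniformly on }\mathcal D .
$$

By Rouché's theorem, with probability tending to one $\Phi$ vanishes at a point $w$ with $|w|<1$. By (6), $1/w$ is an eigenvalue of $\widehat B$, so $\rho(\widehat B)>1$. ∎
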